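# The exact cost of learning in interval Bayesian Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite Markov decision process with known rewards and an unknown transition matrix. The states, actions and rewards are fixed, and the horizon $H$ tends to infinity; under discounting, $H=1/(1-\beta)$. Let the prior $L$ have a bounded density that is continuous and positive on the matrices with positive entries. The uniform prior is an example. We prove that the least Bayes regret is $(c(L)+o(1))\log^2H$, with an explicit constant. If the prior is only known to lie in the interval of measures $[L,kL]$, the minimax Bayes regret is $(c(L)+o(1))\,k\log^2(H/k^2)$, uniformly for $1\le k\le H^a$ with $a<1/2$ fixed. One policy, which uses $H$ but neither $L$ nor $k$, attains both. For fixed $k$, all Pareto optimal adaptive policies have the same value interval up to $o(\log^2H)$.

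## 1 Introduction

A policy for a Markov decision process (MDP) with an unknown transition matrix can be judged at each matrix separately (cf. [2, 6]) or on average under a prior (cf. [11]). The second criterion balances learning against reward, but its optimality equation can rarely be solved, and it requires a prior.

The paper [S] weakens the last requirement. It uses the interval of measures $[L,kL]$ of DeRobertis and Hartigan [3], with $L$ Lebesgue measure. From data it builds an interval MDP, related to the controlled Markov set-chains of [9], and compares stationary policies by their value intervals. It shows that these intervals shrink to the true values if every action is tried infinitely often in every state. It does not ask how the data should be gathered, or what the imprecision of the prior costs.

We answer both questions for long horizons. The regret of a policy is its loss against a controller who knows the matrix. Suppose $L$ has a bounded density, continuous and positive in the interior. For a fixed model and $H\to\infty$ we prove the following.

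* The least Bayes regret under $L$ is $(c(L)+o(1))\log^2H$ (Theorem 5.2). For independent Dirichlet rows with parameters at least one, $c(L)$ is a simple prior expectation (Theorem 4.1).
* For fixed $k$, a Bayes policy for any prior in $[L,kL]$ is within $o(\log^2H)$ of Bayes optimal for all the others (Theorem 7.1).
* For $1\le k\le H^a$, with $a<1/2$ fixed, the minimax Bayes regret over $[L,kL]$ is
$$(c(L)+o(1))\,k\log^2(H/k^2)$$
(Theorem 7.2).
* For fixed $k$, we determine both ends of the value interval of every Pareto optimal adaptive policy, up to $o(\log^2H)$ (Theorem 7.3).

The closest earlier work is Lai's $\log^2H$ law for bandits [10]. For irreducible MDPs, Burnetas and Katehakis [2] found the optimal coefficient of $\log H$ at each fixed matrix. That coefficient is not integrable near ties between actions, so it does not give the Bayes regret. The Bayes regret bounds that we know for general priors on transitions are of square-root order in the horizon (cf. [5, 12]).

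Two difficulties are absent from bandits. The merit of an action depends on other unknown rows of the matrix. Also, the uniform prior charges chains that mix arbitrarily slowly. Section 6 shows that this can make the regret polynomial when the density is unbounded.

Our results are asymptotic, and we make no claim that the policy is computationally efficient.

## 2 Notation and basic lemmas

Let $S=\{1,\dots,n\}$ be the states and $A$ the finite set of actions, with $n,|A|\ge2$. Put $X=S\times A$. The reward $r:X\to[0,1]$ is known. A transition matrix is $Q=(q_x)_{x\in X}$, where each row $q_x$ lies in the simplex $P(S)$.

Let $\Theta$ be the set of matrices with positive entries, and $dQ$ the uniform probability on $\Theta$. Write $\Pi=\Pi(Q)$ for the product of all entries. The Dirichlet integral gives
$$\int\Pi^{-a}\,dQ<\infty\qquad(a<1).\tag{2.1}$$
For $v\in\mathbb R^n$, write $qv=\sum_jq_jv_j$, $\|v\|=\max_j|v_j|$ and $\operatorname{sp}(v)=\max v-\min v$. The letters $C,\kappa$ denote positive constants, independent of $H$ and $Q$, which may change from line to line.

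A policy $\pi$ may randomize and may use the whole history. Its state and action at time $t$ are $x_t=(i_t,a_t)$, and $i_0$ is fixed. The lifetime $T$ is independent of the process. Either $\Pr(T>t)=\beta^t$ with $H=1/(1-\beta)$, or $T=H$. Define
$$\phi(\pi|Q)=E\sum_{t<T}r(x_t),\qquad \phi^*(Q)=\sup_\pi\phi(\pi|Q),\qquad R(\pi|Q)=\phi^*(Q)-\phi(\pi|Q).$$
For a prior $\mu$, put $R(\pi|\mu)=\int R(\pi|Q)\,d\mu$.

We assume throughout that $\max_ar(i,a)$ is not constant in $i$. Otherwise the greedy policy has no regret.

We recall the average reward theory for $Q\in\Theta$ (cf. [13, Ch. 8]). A stationary policy $f:S\to A$ is identified with its $n$ pairs. It has a matrix $Q(f)$, a reward vector $r_f$ and a stationary distribution $p_f$. Its gain $g_f$ and bias $h_f$ satisfy $g_f+h_f=r_f+Q(f)h_f$ and $h_f(1)=0$. These are smooth functions of the rows of $f$. For $x=(i,a)$ put
$$\Delta^f_x=g_f+h_f(i)-r(x)-q_xh_f.$$
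Then
$$g_f-g_{f'}=\sum_ip_{f'}(i)\,\Delta^f_{(i,f'(i))}.\tag{2.2}$$

Let $g=\max_fg_f$ and $\gamma_f=g-g_f$. Call $f$ *optimal* if $\gamma_f=0$; this holds exactly when all $\Delta^f_x\ge0$. All optimal policies have the same bias $h$ and the same *gaps* $\Delta_x$, and these are continuous in $Q$. Put
$$\sigma_x^2=\sum_jq_{xj}\,(h(j)-q_xh)^2.$$

A matrix is a *simple tie* if exactly $n+1$ gaps vanish. We use the compact sets
$$K_\varepsilon=\{Q:\ \text{all entries are}\ge\varepsilon,\ \text{and at most } n+1 \text{ pairs have }\Delta_x<\varepsilon\}.$$
The symbol $o_\varepsilon(1)$ denotes a quantity independent of $H$ that tends to $0$ with $\varepsilon$.

Let $F_0$ be the set of $f$ with $r_f$ nonconstant. Finally, put
$$\delta_f=\min_{i\ne j}\sum_l\min\{Q(f)_{il},Q(f)_{jl}\},\qquad \tau_f=1/\delta_f,\qquad\tau=\max_f\tau_f,$$
$$D(\pi|Q)=E\sum_{t<T}\Delta_{x_t}.$$

**Lemma 2.1.**

(i) If $u\in[0,1]^n$ and $v-Q(f)v=u-p_fu$, then $\operatorname{sp}(v)\le\tau_f$. Also $1\le\tau\le\Pi^{-1/n}$.

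(ii) $\operatorname{sp}(h_f)\ge\operatorname{sp}(r_f)/2$, and every optimal policy lies in $F_0$.

(iii) Let $t_1\le t_2$ be stopping times, and let $J$ be the number of $t\in[t_1,t_2)$ with $t<T$. These steps contribute at most $EJ+\tau$ to $D$. If $f$ is used throughout, they contribute at most $\gamma_fEJ+2\tau\Pr(t_1<T)$.

(iv) $|\phi^*-Hg|\le\tau$ and $|R-D|\le2\tau$.

*Proof.* (i) Dobrushin's inequality gives $\operatorname{sp}(Q(f)v)\le(1-\delta_f)\operatorname{sp}(v)$. Moreover, $\delta_f\le1$ is a sum of $n$ distinct entries, so it is at least their geometric mean.

(ii) We have $|r_f(i)-g_f|\le\operatorname{sp}(h_f)$. If an optimal $f$ had constant $r_f$, then $h$ would be constant and $\max_ar(i,a)=g$ for all $i$.

(iii) Sum each of the following identities and use optional stopping:
$$\Delta_{x_t}=g-r(x_t)+h(i_t)-q_{x_t}h,\qquad \Delta_{(i,f(i))}=\gamma_f+\big((I-Q(f))(h-h_f)\big)(i).$$

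(iv) The first identity gives $|Hg-\phi(\pi|Q)-D(\pi|Q)|\le\tau$. Here $D\ge0$, with equality for an optimal $f$. ∎

## 3 Interval values and Pareto optimality

From now on, $L$ is a probability with a bounded density $w$ that is continuous and positive on $\Theta$. This covers the uniform prior and its posteriors after any fixed data. For $k\ge1$, let $\Gamma_k$ consist of the normalized members of $[L,kL]$:
$$\Gamma_k=\Big\{\rho L\Big/\!\int\rho\,dL\ :\ \rho\text{ measurable},\ 1\le\rho\le k\Big\}.$$
Every $\mu\in\Gamma_k$ satisfies $L/k\le\mu\le kL$.

The interval is placed on the whole matrix, whereas [S] treats the rows separately. When $L$ has independent rows, products of priors from row-wise intervals lie in $\Gamma_{k^{|X|}}$. Thus Theorem 7.1 covers them too.

Let $e_-(Y)$ and $e_+(Y)$ be the infimum and supremum of $\int Y\,d\mu$ over $\Gamma_k$. The *value interval* of $\pi$ is
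$$\Phi(\pi)=\big[e_-(\phi(\pi|\cdot)),\ e_+(\phi(\pi|\cdot))\big].$$
As in [9, S], intervals are ordered by comparing both ends. A policy is *Pareto optimal* if no policy has a strictly larger interval in this order.

**Lemma 3.1.** Let $Y,Z$ be integrable under $L$.

(i) $|e_\pm(Y)-e_\pm(Y-Z)|\le k\int|Z|\,dL$. If $Z\ge0$, then $e_\pm(Y-Z)\le e_\pm(Y)-k^{-1}\int Z\,dL$.

(ii) (cf. [3]) The value $e_\pm(Y)$ is attained by taking $\rho=k$ on $\{\pm(Y-e_\pm(Y))>0\}$ and $\rho=1$ elsewhere.

*Proof.* Part (i) follows from $L/k\le\mu\le kL$. For (ii), the supremum over $\rho$ of $\pm\int(Y-e_\pm(Y))\rho\,dL$ is zero, and the stated $\rho$ maximizes the integrand. ∎

## 4 Dirichlet distributions and ties

Most of the Bayes regret comes from matrices near a tie. In this section we measure them. For $f\in F_0$, let
$$\Theta_f=\{Q:\Delta^f_x>0\text{ for all }x\notin f\}.$$

**Lemma 4.1.**

(i) Let $q$ be uniform on $P(S)$. For nonconstant $v$, the density of $qv$ is at most $(n-1)/\operatorname{sp}(v)$. For every $v\ne0$, $\Pr(|qv|\le s)\le Cs/\|v\|$. If no coordinate of $v$ is zero, the measures $s^{-1}1\{0<qv\le s\}\,dq$ converge weakly on the open simplex as $s\downarrow0$. In particular, no mass escapes to the boundary.

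(ii) The sets $\Theta_f$ partition $\Theta$ up to a null set. For $x\ne y$, the sets $\{0<\Delta_x\le s\}$ and $\{0<\Delta_x\le s,\ 0<\Delta_y\le s'\}$ have measure at most $Cs$ and $Css'$ respectively.

(iii) Let $f\in F_0$ and $x=(i,f(i))$. Let $\theta_j$ and $b_j$ be the expected time and reward under $f$ from $j$ until $i$ is reached, with $\theta_i=b_i=0$. Put
$$v(z)_j=r(x)-z+b_j-z\theta_j\qquad(z\in\mathbb R).$$
Then $\|v(z)\|\ge\kappa$. Given all rows except $q_x$,
$$\Pr(|g_f-z|\le s)\le\Pr\big(|q_xv(z)|\le s(1+\|\theta\|)\big)\le Cs\,\frac{1+\|\theta\|}{\|v(z)\|}.\tag{4.1}$$
In particular, the conditional law of $g_f$ has no atoms.

*Proof.* (i) Suppose $v_1=\max v$ and $v_2=\min v$. Given the other coordinates, $qv$ is uniform on an interval of length $(q_1+q_2)\operatorname{sp}(v)$, and $E(q_1+q_2)^{-1}=n-1$. This proves the density bound. It also proves the second bound when $\operatorname{sp}(v)\ge\|v\|/2$; otherwise $|qv|\ge\|v\|/2$ for all $q$.

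On the closed simplex, the measures converge to a multiple of surface measure on $\{qv=0\}$. This set contains no vertex, so its intersection with the boundary has surface measure zero.

(ii) Fix the rows of $f$. Each $\Delta_x^f$ with $x\notin f$ is then an affine function of $q_x$ alone. These variables are independent, and their densities are bounded by (i) and Lemma 2.1(ii).

(iii) The renewal formula gives $g_f-z=q_xv(z)/(1+q_x\theta)$, and $b,\theta$ involve no row at state $i$. Hence (4.1) follows from (i). Also $v_i=r_f(i)-z$, and $v_j-(Q(f)v)_j=r_f(j)-z$ for $j\neq i$. Therefore $\|v(z)\|\ge\operatorname{sp}(r_f)/4$. ∎

For $0<s\le1$, define
$$\nu_s(dQ)=\frac1{2s}\sum_x\sigma_x^2\,1\{0<\Delta_x\le s\}\,dQ,\qquad 
\psi_{H,s}=\sum_{x:\,0<\Delta_x\le s}\frac{2\sigma_x^2\log^+(H\Delta_x^2)}{\Delta_x}.$$
Put $\psi_H=\psi_{H,1}$.

**Lemma 4.2.**

(i) The masses $\nu_s(\Theta)$ are bounded. As $s\downarrow0$, the measures $\nu_s$ converge weakly on $\Theta$ to a finite measure $\nu$. This measure is carried by the simple ties, and $\nu\{g=\lambda\}=0$ for every $\lambda$. It is nonzero unless one stationary policy is optimal throughout $\Theta$.

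(ii) If $u$ is bounded, measurable and $\nu$-a.e. continuous, then uniformly for $H^{-1/2}\le s\le1$,
$$\int u\,\psi_{H,s}\,dQ=\Big(\int u\,d\nu\Big)\log^2(Hs^2)+o(\log^2H).\tag{4.2}$$

(iii) For $E=\Theta\setminus K_\varepsilon$, and for $E=\{|g-\lambda|\le\varepsilon\}$ with $\lambda$ fixed,
$$\int_E\psi_H\,dQ\le(o_\varepsilon(1)+o(1))\log^2H.$$

*Proof.* (i) Consider the term $x=(i,a)\notin f$ on $\Theta_f$, and fix all rows except $q_x$. With $b,\theta$ as in Lemma 4.1(iii), we have $h_f(j)-h_f(i)=b_j-g_f\theta_j$. Thus $\Delta^f_x=q_xv$, where
$$v_j=g_f(1+\theta_j)-r(x)-b_j.$$
Almost surely no $v_j$ vanishes, because $g_f$ has no atoms as a function of the row $(i,f(i))$.

By Lemma 4.1(i), the measure in $q_x$ converges weakly. Its mass is at most $C\operatorname{sp}(h_f)\le C\tau_f$, since $\sigma_x\le\operatorname{sp}(h_f)$. This bound is integrable by (2.1), so dominated convergence yields $\nu$.

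In this piece of $\nu$, the rows other than $q_x$ have an absolutely continuous law, and the gaps outside $f\cup\{x\}$ are positive. This proves the claims on simple ties and level sets.

Suppose no policy is always optimal. Since $\Theta$ is connected, a nonempty $\Theta_f$ has a boundary point in $\Theta$. There $f$ is optimal and $\Delta_x=0$ for some $x\notin f$. Moving the other rows outside $f$ slightly produces a simple tie, near which $\nu$ has positive mass.

(ii) Let $G(y)=2y\int u\,d\nu_y$. The left side of (4.2) equals $\int_{H^{-1/2}}^s2y^{-1}\log(Hy^2)\,dG(y)$. Integration by parts turns this into
$$\int_{H^{-1/2}}^s\frac{4\log(Hy^2)}y\Big(\int u\,d\nu_y\Big)dy+O(\log H).$$
Now use $\int u\,d\nu_y\to\int u\,d\nu$.

(iii) By (ii), $\psi_H\,dQ/\log^2H$ converges weakly to $\nu$. Apply the portmanteau theorem to the closure of $E$. Its $\nu$-measure tends to zero by (i), since each simple tie is interior to $K_\varepsilon$ for small $\varepsilon$. ∎

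For a prior $\mu$ with a bounded, $\nu$-a.e. continuous density, define
$$c(\mu)=\int\frac{d\mu}{dQ}\,d\nu=\lim_{s\downarrow0}\frac1{2s}\sum_xE_\mu\big[\sigma_x^2;\ 0<\Delta_x\le s\big].\tag{4.3}$$
Thus $c(L)>0$ unless one stationary policy is optimal throughout $\Theta$.

**Theorem 4.1.** Suppose the rows are independent under $L$, and $q_x$ is Dirichlet with parameters $\alpha_{xj}\ge1$. Write $|\alpha_x|=\sum_j\alpha_{xj}$. Then
$$c(L)=\frac12\sum_xE_L\Big[\sum_j\big(\alpha_{xj}-|\alpha_x|q_{xj}\big)h(j);\ \Delta_x>0\Big].$$

*Proof.* The vector field $(q_j(v_j-qv))_j$ is tangent to the boundary of the simplex. For $q$ Dirichlet with parameter $\alpha$ and $G$ Lipschitz, the divergence theorem gives the standard identity
$$E[\operatorname{Var}_q(v)\,G'(qv)]=-E\Big[G(qv)\sum_j(\alpha_j-|\alpha|q_j)v_j\Big].$$
For $x\notin f$, apply it to $q_x$ with $v=h_f$ and $G(q_xh_f)=\min\{1,(\Delta^f_x)^+/s\}$. Integrate the other rows over the set where $\Delta^f_y>0$ for all $y\notin f\cup\{x\}$, and sum over $f$. This gives
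$$s^{-1}E_L[\sigma_x^2;\,0<\Delta_x\le s]=E_L\Big[\min\{1,\Delta_x/s\}\sum_j(\alpha_{xj}-|\alpha_x|q_{xj})h(j)\Big].$$
The integrand on the right is bounded in absolute value by $C\tau$. Let $s\downarrow0$. ∎

The next lemma controls slowly mixing chains. Put
$$d_f=\min_j\sum_ip_f(i)|r_f(i)-r_f(j)|,\qquad m_s(E)=\frac1s\sum_{f\in F_0}\int_E\tau_fd_f\,1\{0<\gamma_f\le s\}\,dQ.$$

**Lemma 4.3.** We have $\sup_sm_s(\Theta)<\infty$ and $\limsup_{s\downarrow0}m_s(\Theta\setminus K_\varepsilon)=o_\varepsilon(1)$.

*Proof.* If $0<\gamma_f\le s$, then $|g_{f'}-g_f|\le s$ for some $f'\in F_0$ different from $f$. Fix such a pair, and a state $i$ with $f(i)\ne f'(i)$. The quantities $g_f,\tau_f,d_f$ do not involve the row $(i,f'(i))$. We integrate that row first, using (4.1) for $f'$ with $z=g_f$.

Suppose $n\ge3$. From $j\neq i$ there are $n-1$ edge-disjoint paths to $i$ of length at most two. One of them has probability at least $\Pi^{1/(n-1)}$, so $\|\theta\|\le2\Pi^{-1/(n-1)}$. Since $d_f\le1$, the inner integral divided by $s$ is at most
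$$C\tau_f(1+\|\theta\|)\le C\,\Pi^{-1/n-1/(n-1)}\le C\,\Pi^{-5/6}.$$
This is integrable.

Suppose $n=2$, and let $\bar\imath$ be the state other than $i$. Then $\operatorname{sp}(v(z))=\theta_{\bar\imath}\,|r_{f'}(\bar\imath)-z|$ and $\theta_{\bar\imath}\ge1$. So the bound (4.1) is at most $Cs/|g_f-r_{f'}(\bar\imath)|$. Moreover,
$$d_f\le C\sum_{i:\,f(i)\ne f'(i)}|g_f-r_{f'}(\bar\imath)|.$$
If the policies differ only at $i$, this follows from $d_f\le|g_f-r_f(\bar\imath)|$. If they differ at both states, the sum is at least $\operatorname{sp}(r_{f'})$. Integrating each summand in its own row gives the integrable bound $C\tau_f$. The first assertion follows.

In both cases $v(g_f)$ almost surely has no zero coordinate, because $g_f$ has no atoms as a function of the row $(i,f(i))$. By Lemma 4.1(i), no mass of the inner integrals escapes to the boundary. The integrable bounds and the reverse Fatou lemma therefore give
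$$\lim_{\varepsilon'\downarrow0}\ \limsup_{s\downarrow0}\ m_s\{\text{some entry}<\varepsilon'\}=0.$$

Now let all entries be at least $\varepsilon'>\varepsilon$. Then $\tau_f\le1/\varepsilon'$ and $p_f\ge\varepsilon'$. By (2.2), $0<\gamma_f\le s$ forces $0<\Delta_x\le s/\varepsilon'$ for some $x$. Outside $K_\varepsilon$, almost surely another pair $y$ has $0<\Delta_y<\varepsilon$. By Lemma 4.1(ii), this part of $m_s$ is at most $C\varepsilon/\varepsilon'^2$. Let $\varepsilon\downarrow0$ and then $\varepsilon'\downarrow0$. ∎

## 5 Analysis of the Bayes regret

We show that $\psi_H$ is, in the $L^1$ sense, the regret of a Bayes policy. The lower bound uses Lai's idea of moving across a tie [10], with the information inequality in the form given in [4]. Let
$$B_s=\{Q:0<\Delta_x\le s\text{ for some }x\}.$$

**Lemma 5.1.** Let $H^{-1/2}\le s_H\le1$. Suppose that policies $\pi_H$ satisfy $\int_{K\cap B_{s_H}}R(\pi_H|Q)\,dQ\le H^{o(1)}$ for every compact $K\subset\Theta$. Then
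$$\int\big(\psi_{H,s_H}-R(\pi_H|Q)\big)^+dQ=o(\log^2H).$$

*Proof.* Fix $\varepsilon>0$ and $0<\eta<1/8$. Let $E$ be the set of $Q\in K_\varepsilon$ having a pair $x$ with
$$H^{-1/2+\eta}\le\Delta_x\le s_HH^{-\eta}.$$
For large $H$, both $x=(i,a)$ and the optimal policy $f$ are unique. Write $\Delta=\Delta_x$, $\sigma=\sigma_x$ and $\ell=\log(H\Delta^2)$.

By Lemma 4.2, replacing $\psi_{H,s_H}$ by $1_E\,2\sigma^2\ell/\Delta$ loses at most $(O(\eta)+o_\varepsilon(1)+o(1))\log^2H$ in the integral. Call $Q\in E$ *exceptional* if
$$R(\pi_H|Q)<(1-6\eta)\,2\sigma^2\ell/\Delta.$$
It suffices to show that the integral of $1/\Delta$ over the exceptional matrices tends to zero. Below, constants may depend on $\varepsilon$ and $\eta$. Note that $\kappa\le\sigma\le C$.

*The alternatives.* Put $u_j=q_{xj}(h(j)-q_xh)/\sigma^2$. Then
$$\sum_ju_j=0,\qquad \sum_ju_jh(j)=1,\qquad \sum_ju_j^2/q_{xj}=\sigma^{-2}.$$
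Obtain $Q'$ from $Q$ by replacing $q_x$ with any $q'_x$ in the ball in $P(S)$ of radius $\zeta\Delta$ about $q_x+(1+\eta)\Delta u$. For a small constant $\zeta$ and large $H$,
$$-2\eta\Delta\le\Delta_x^f(Q')\le-\eta\Delta/2,\qquad \mathrm{KL}(q_x\|q_x')\le(1+3\eta)\frac{\Delta^2}{2\sigma^2}.$$

At $Q'$, all entries and all gaps outside $f\cup\{x\}$ are at least $\varepsilon/2$. By (2.2), $a$ is now the only optimal action at $i$. The least positive gap of $Q'$ is that of $(i,f(i))$. Call it $\Delta'$; then $\kappa\Delta\le\Delta'\le C\Delta$. In particular, $Q'\in B_{s_H}$.

*Their regret.* Let $M$ count the uses of $x$ in the first $H'=\lfloor H/\log H\rfloor$ steps, and let $\mathcal A=\{M\le\varepsilon H'/6\}$. Since $\Pr(T\ge H')\to1$, an exceptional $Q$ satisfies
$$E_QM\le(1-5\eta)\,2\sigma^2\ell/\Delta^2=o(H').$$
Hence $P_Q(\mathcal A)\to1$ uniformly. The chain rule and data processing give
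$$P_Q(\mathcal A)\log\frac1{P_{Q'}(\mathcal A)}\le \mathrm{KL}(q_x\|q_x')\,E_QM+\log2.$$
Thus $P_{Q'}(\mathcal A)\ge(H\Delta^2)^{\eta-1}$ for large $H$.

Under $Q'$, state $i$ is visited at least $\varepsilon H'/3$ times in these steps, except with probability $e^{-\kappa H'}$. By Lemma 2.1(iv), for large $H$,
$$R(\pi_H|Q')\ge\kappa\Delta H'\big((H\Delta^2)^{\eta-1}-e^{-\kappa H'}\big)-C\ge H^{\eta^2}/\Delta.$$

*Integration.* Average this inequality over the ball, and integrate over the exceptional $Q$. For given $Q'$ and $x$, the contributing rows $q_x$ lie within $C\Delta'$ of $q_x'$, and their balls have radius at least $\kappa\Delta'$. Let $K$ be the set of matrices with entries at least $\varepsilon/2$. Fubini's theorem gives
$$\int_{\rm exceptional}\frac{dQ}\Delta\le CH^{-\eta^2}\int_{K\cap B_{s_H}}R(\pi_H|Q')\,dQ'\longrightarrow0.\qquad∎$$

For the upper bound we need two policies. We regard each pair as having its own i.i.d. sequence of outcomes, read one at a time.

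The first policy works near a simple tie. It samples the leading policy much more often than its rival, as double explore-then-commit does for bandits [8]. This also makes the error in the estimated bias negligible.

**Lemma 5.2.** Let $Q^0\in K_\varepsilon$ and $0<\eta<1$. There are a ball $U$ about $Q^0$, a constant $C$, and a policy for each large $H$, such that for all $Q\in U$ and every initial state,
$$D\le(1+\eta)^5\psi_H+C\sum_{x:\,\Delta_x\ge1/H}\Delta_x^{-1}+C\log^{3/2}H.\tag{5.1}$$

*Proof.* If $Q^0$ has a unique optimal policy, use it.

Otherwise $Q^0$ has two optimal policies $f_1,f_2$, which differ only in pairs $y_1,y_2$ at one state $i$. Near $Q^0$ no other policy is optimal. Put $A_1=\Delta^{f_2}_{y_1}$, $A_2=\Delta_{y_2}^{f_1}$ and $s_l=\sigma_{y_l}(Q^0)>0$. By (2.2),
$$p_{f_2}(i)A_2=g_{f_1}-g_{f_2}=-p_{f_1}(i)A_1.\tag{5.2}$$

*Estimation.* Let $\hat A_l(N)$ be $A_l$ evaluated at empirical rows, or zero if this is undefined. It uses the first $N$ outcomes of $y_l$ and the first $\omega N$ outcomes of each pair of $f_{3-l}$. For a large integer $\omega$ and a small radius $\zeta$ of $U$, we claim that
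$$P_Q\big(|\hat A_l(N)-A_l(Q)|\ge u\big)\le C\exp\Big(-\frac{Nu^2}{2(1+\eta)s_l^2}\Big)+Ce^{-\kappa N}\qquad(u\ge0).\tag{5.3}$$

Outside an event of probability $Ce^{-\kappa N}$, all empirical rows are within $\zeta$ of the true ones. The error is then $O(\zeta)$, so only $u=O(\zeta)$ matters. The mean value theorem writes the error as
$$-(\hat q_{y_l}-q_{y_l})h(Q^0)+O\Big(\zeta\|\hat q_{y_l}-q_{y_l}\|+\max_{x\in f_{3-l}}\|\hat q_x-q_x\|\Big),$$
with constants independent of $\zeta$ and $\omega$.

The first term is an average of bounded variables with variance $s_l^2+O(\zeta)$. For small $\zeta$, Bernstein's inequality at level $(1-\eta/8)u$ gives the required bound for it. By Hoeffding's inequality, the second term exceeds $\eta u/8$ with probability at most $C\exp(-\kappa_0Nu^2\min\{\zeta^{-2},\omega\})$, where $\kappa_0>0$ is independent of $\zeta,\omega$. This proves (5.3).

Shrink $U$ so that also $|A_l|\le1$ and $s_l^2\le(1+\eta)\sigma_{y_l}^2$ on $U$.

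*The policy.* Let $N_1=\lceil\log^{3/2}H\rceil$ and $N_{m+1}=\lceil(1+\eta)N_m\rceil$. Start with either policy as leader. In round $m$, let $f_l$ be the other policy.

1. Use $f_l$ until $y_l$ has at least $N_m$ outcomes in total.
2. Use the leader until each of its pairs has at least $\omega N_m$ outcomes.
3. If $\hat A_l(N_m)>s_l\sqrt{2(1+\eta)\log^+(H/N_m)/N_m}$, commit to the leader forever. Otherwise the next leader is the policy with the larger gain, estimated from the first $N_m$ outcomes of each pair (either policy if this is undefined).

*Its regret.* We may suppose that $\Delta=A_2(Q)>0$. Only uses of $y_2$ contribute to $D$. If $\Delta<1/H$, then $D\le1$. Otherwise we count three kinds of use, and apply $\sum_mN_me^{-\kappa N_m\Delta^2}\le C\Delta^{-2}$.

First, $f_2$ may be the leader. In round $m\ge2$ this has probability at most $Ce^{-\kappa N_m\Delta^2}$, by (5.2) and Hoeffding's inequality. Given the past, step 2 has expected length at most $CN_m$. These uses total at most $CN_1+C\Delta^{-2}$ in expectation.

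Second, the policy may commit to $f_2$. Since $A_1\le-\kappa\Delta$, (5.3) bounds the probability of this in round $m$ by
$$C(N_m/H)e^{-\kappa N_m\Delta^2}+Ce^{-\kappa N_m}.$$
Multiplying by $H$ and summing gives at most $C\Delta^{-2}$.

Third, the uses in step 1 total at most $N_M$, where $M$ is the last round. Put
$$N^*=\Delta^{-2}\max\{1,\ 2(1+\eta)^3s_2^2\log^+(H\Delta^2)\}.$$
When $N_m\ge N^*$, the threshold for $\hat A_2$ is at most $\Delta/(1+\eta)$. For such $m\ge2$, (5.3) and the bound on a wrong leader give $P_Q(M>m)\le Ce^{-\kappa N_m\Delta^2}$. Hence
$$EN_M\le(1+\eta)N^*+CN_1+C\Delta^{-2}.$$

Adding the three bounds and multiplying by $\Delta$ gives (5.1). ∎

The second policy works on all of $\Theta$. It treats stationary policies as bandit arms (cf. [7]) and uses median-of-means confidence bounds (cf. [1]). Its bound must be linear in $\tau_fd_f$, so that Lemma 4.3 applies.

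**Lemma 5.3.** For each large $H$ there is a policy such that, for all $Q\in\Theta$ and every initial state,
$$D\le C\log H\Big(\Pi^{-2/3}+\sum_{f\in F_0:\ \gamma_f\ge1/H}\frac{\tau_fd_f}{\gamma_f}\Big).\tag{5.4}$$

*Proof.* Put $\ell=5\log H$.

*Stage 1: mixing times.* Choose actions uniformly at random. Let $N$ be the least number of outcomes of any pair. Once $N\ge1$, compute $\hat\delta_f$ from the first $N$ outcomes of each pair. Stop when $\hat\delta_f\ge4n\ell/N$ for all $f$, and set $\hat\tau_f=\lceil4/\hat\delta_f\rceil$.

By Chernoff's bound, an entry $q$ and its estimate satisfy $|\sqrt{\hat q}-\sqrt q|\le\sqrt{\ell/N}$, except with probability $2e^{-\ell}$. When all entries do so,
$$|\hat\delta_f^{1/2}-\delta_f^{1/2}|\le\sqrt{n\ell/N}.$$
As long as these estimates hold, the stage ends by $N=\lceil9n\ell\tau\rceil$, and it ends with $\tau_f\le\hat\tau_f\le10\tau_f$.

The expected time needed to reach that value of $N$ is at most $C\ell\tau/p$, where $p=\min_{i,j}\max_aq_{(i,a),j}$. Now $1/\tau\ge\max(y_1,y_2)$ for two entries in different columns, and $p\ge\max(z_1,z_2)$ for two entries in the same column. At most one entry occurs in both pairs; if one does, label it $y_1=z_1$. Then
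$$p/\tau\ge(y_1z_1)^{1/3}(y_2z_2)^{2/3}\ge\Pi^{2/3}.$$
So the expected time is at most $C\ell\,\Pi^{-2/3}$.

*An estimate for one block.* Use $f$ for $b\ge m\tau_f$ steps from any state, and write $P=Q(f)$. Let $u\in[0,1]^n$ have stationary mean $\bar u$ and block average $\hat u$. Choose $v$ with $v-Pv=u-\bar u$ and $0\le v\le\tau_f$.

Then $b(\hat u-\bar u)$ is $v(i_0)-v(i_b)$ plus a martingale. Since $v^2-(Pv)^2\le2\tau_fu$, the variance of that martingale is at most
$$\tau_f^2+2\tau_f\,E\sum_{t<b}u(i_t)\le3\tau_f^2+2\tau_fb\bar u.$$
Therefore $E(\hat u-\bar u)^2\le8/m^2+4\bar u/m$. With probability at least $3/4$, we have $|\hat u-\bar u|\le6/m+4\sqrt{\bar u/m}$, which implies
$$|\sqrt{\hat u}-\sqrt{\bar u}|\le6/\sqrt m.\tag{5.5}$$

*Stage 2: upper confidence bounds.* A *run of $f$ of size $m$* consists of $2\lceil4\ell\rceil+1$ consecutive blocks of length $m\hat\tau_f$. If $\hat\tau_f\ge\tau_f$, Azuma's inequality shows that the median of the values $\sqrt{\hat u}$ satisfies (5.5), except with probability $e^{-\ell}$.

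For each $j$, let $y_j^+$ and $y_j^-$ be these medians for $u=(r_f-r_f(j))^+$ and $u=(r_f(j)-r_f)^+$. Put
$$U_f=\min_j\Big\{r_f(j)+\big(y^+_j+6/\sqrt m\big)^2-\big((y_j^--6/\sqrt m)^+\big)^2\Big\}.$$
When the medians satisfy (5.5),
$$0\le U_f-g_f\le C\big(\sqrt{d_f/m}+1/m\big).\tag{5.6}$$

Run each $f\in F_0$ once with size one. Thereafter choose an $f$ with the largest $U_f$, run it with twice its previous size, and update $U_f$. While (5.6) holds, a suboptimal $f$ is chosen again only if $U_f\ge g$. Its total running time is then at most
$$C\ell\,\tau_f\big(d_f/\gamma_f^2+1/\gamma_f\big).$$

*The total.* All estimates made by time $H^2$ hold, except with probability $C/H$. Also $E(T-H^2)^+\le C$. So failures and later times add at most $C$ to the expected running times before $T$. At most $|F_0|(2+\log_2T)$ runs start before $T$.

Now apply Lemma 2.1(iii) to stage 1 and to each run. For $\gamma_f<1/H$, bound the expected running time by $H$ instead. Since $\tau\le\Pi^{-2/3}$, we obtain (5.4). ∎

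**Theorem 5.1.** There are policies $\pi_H^*$, depending only on $r$ and the horizon, such that
$$\int|R(\pi_H^*|Q)-\psi_H(Q)|\,dQ=o(\log^2H).$$

*Proof.* Fix $\varepsilon$ and $\eta$. Choose finitely many balls $U_j$ from Lemma 5.2 such that the concentric balls $\frac13U_j$ cover $K_\varepsilon$.

Choose actions uniformly for $\lceil\log^{3/2}H\rceil$ steps. Suppose every pair then has at least $\lceil\log^{5/4}H\rceil$ outcomes, and the empirical matrix of those first outcomes lies in some $\frac23U_j$. In that case start the policy of $U_j$. In all other cases start the policy of Lemma 5.3.

For large $H$, Hoeffding's inequality gives two facts. For every $Q$, a ball not containing $Q$ is selected with probability at most $1/H$. For $Q\in K_\varepsilon$, no ball is selected with probability at most $1/H$.

The remaining lifetime is stochastically at most $T$, and every policy has $D\le H+\tau$. Hence $R$ is at most the sum of three terms:

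* the right side of (5.1), with a larger constant;
* $C\tau$;
* the right side of (5.4), multiplied by $1\{Q\notin K_\varepsilon\}$.

The sum of inverse gaps in (5.1) has integral $O(\log H)$, by Lemma 4.1(ii). For the third term, split $\gamma_f\in[1/H,1]$ into dyadic intervals. By (2.1) and Lemma 4.3, its integral is at most
$$C\log H\Big(1+\sum_{0\le j\le\log_2H}m_{2^{-j}}(\Theta\setminus K_\varepsilon)\Big)\le(o_\varepsilon(1)+o(1))\log^2H.$$
Together with (4.2), this gives
$$\int(R-\psi_H)^+dQ\le(O(\eta)+o_\varepsilon(1)+o(1))\log^2H.$$

Letting $\varepsilon$ and $\eta$ tend to zero sufficiently slowly defines $\pi_H^*$, and makes this integral $o(\log^2H)$. Lemma 5.1 with $s_H=1$ bounds the negative part. ∎

**Theorem 5.2.** Let $L$ be as in Section 3. Then
$$\inf_\pi R(\pi|L)=(c(L)+o(1))\log^2H,$$
and $R(\pi_H^*|L)$ has the same expansion.

*Proof.* The expansion for $\pi^*_H$ follows from Theorem 5.1 and (4.2). Since $w$ is bounded below on compact sets, policies doing at least as well satisfy the hypothesis of Lemma 5.1 with $s_H=1$. Their regret is therefore at least $\int\psi_H\,dL-o(\log^2H)$. ∎

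## 6 A numerical example

Take two states and two actions. The reward is $1$ in state 1 and $0$ in state 2. Action $a$ leaves state 1 with probability $u_a$ and leaves state 2 with probability $v_a$. The optimal policy uses $u=\min_au_a$ and $v=\max_av_a$, and $h(1)-h(2)=1/(u+v)$.

Under the uniform prior, $u$ and $v$ are independent, with densities $2(1-u)$ and $2v$. Theorem 4.1 gives
$$c(L)=\frac12E\,\frac{1+u-v}{u+v}=2\int_0^1\!\!\int_0^1\frac{(1-u)v(1+u-v)}{u+v}\,du\,dv=\frac43(1-\log2)\approx0.409.$$
So the least Bayes regret is asymptotic to $\frac43(1-\log2)\log^2H$.

The same model shows that a condition on the prior near the boundary is needed. Let the four probabilities be independent $\mathrm{Beta}(\alpha,\alpha)$ variables. Use discounting, and start in state 1. With prior probability at least $\kappa H^{-4\alpha}$, all four lie in $[1/H,4/H]$ and $|u_1-u_2|\ge1/H$.

On this event the optimal discounted values of the two states differ by $1/(1-\beta+\beta(u+v))\ge H/9$. Using the worse action in state 1 at time $t$ therefore adds at least $\beta^{t+1}/9$ to the regret.

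Exchanging $u_1$ and $u_2$ preserves the prior and exchanges the better and worse actions. Under either matrix, any sequence of $t$ actions keeps the chain in state 1 with probability at least $(1-4/H)^t$. Hence the two regrets of any policy sum to at least
$$\frac\beta9\sum_{t\ge0}\beta^t(1-4/H)^t\ge\kappa H.$$
The Bayes regret is thus at least $\kappa H^{1-4\alpha}$, which is polynomial for $\alpha<1/4$. We have not determined exactly which Dirichlet parameters below one still give the $\log^2H$ law.

## 7 Interval Bayesian MDPs

We return to the interval $[L,kL]$, with $L$ as in Section 3. For fixed $k$, the choice of a prior within the interval does not affect the performance of the Bayes policy to leading order.

**Theorem 7.1.** Fix $k\ge1$.

(i) Uniformly in $\mu\in\Gamma_k$,
$$\inf_\pi R(\pi|\mu)=\int\psi_H\,d\mu+o(\log^2H).$$

(ii) Suppose $\pi_H$ is within $o(\log^2H)$ of Bayes optimal for some $\mu_H\in\Gamma_k$. Then it is within $o(\log^2H)$ of Bayes optimal for all $\mu\in\Gamma_k$, uniformly. The policies $\pi_H^*$ have this property.

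*Proof.* Take any $\mu_H\in\Gamma_k$ and any $\pi_H$ as in (ii), and write $R=R(\pi_H|\cdot)$. Comparison with $\pi_H^*$ gives $\int(R-\psi_H)\,d\mu_H\le o(\log^2H)$.

Since $\mu_H\ge L/k$, Lemma 5.1 applies and gives $\int(\psi_H-R)^+d\mu_H=o(\log^2H)$. Hence $\int|R-\psi_H|\,d\mu_H=o(\log^2H)$. As $\mu_H$ was arbitrary, (i) follows.

Every $\mu\in\Gamma_k$ satisfies $\mu\le k^2\mu_H$, which gives (ii). The claim about $\pi_H^*$ follows from (i) and Theorem 5.1. ∎

The guaranteed regret does depend on $k$, because a prior in the interval can concentrate near ties.

**Theorem 7.2.** Fix $0<a<1/2$. Uniformly for $1\le k\le H^a$,
$$\inf_\pi\sup_{\mu\in\Gamma_k}R(\pi|\mu)=(c(L)+o(1))\,k\log^2(H/k^2),$$
and $\sup_{\mu\in\Gamma_k}R(\pi^*_H|\mu)$ has the same expansion.

*Proof.* Let $k=k_H$ be any sequence in this range. Then $\log(H/k^2)$ is comparable to $\log H$.

Since $\sigma_x$ is bounded on $K_\varepsilon$,
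$$\psi_H\le\psi_{H,1/k}+C_\varepsilon k\log H+\psi_H1\{Q\notin K_\varepsilon\}.$$
Every $\mu\in\Gamma_k$ is a probability with $\mu\le kL$. So Theorem 5.1 and Lemma 4.2 give
$$R(\pi^*_H|\mu)\le k\,c(L)\log^2(H/k^2)+k\,(o_\varepsilon(1)+o(1))\log^2H.$$
Letting $\varepsilon\downarrow0$ proves the upper bound.

For the lower bound put $s=1/(k\log H)$. Take $\rho=k$ on $B_s$ and $\rho=1$ elsewhere. By Lemma 4.1(ii), $\int\rho\,dL=1+o(1)$. For any policies $\pi_H$, the resulting prior $\mu$ satisfies
$$R(\pi_H|\mu)\ge(1-o(1))\,k\int_{B_s}R(\pi_H|Q)\,dL.$$
If the last integral exceeds $\log^3H$, the desired bound already holds. Along the remaining values of $H$, Lemma 5.1 applies. The integral is then at least
$$\int\psi_{H,s}\,dL-o(\log^2H)=c(L)\log^2(H/k^2)-o(\log^2H).\qquad∎$$

Finally we determine the Pareto optimal value intervals. Fix $k$ and put $\lambda_\pm=e_\pm(g)$. Let $\mu_\pm$ be the extremal priors of Lemma 3.1(ii) for $Y=g$, with weights $\rho_\pm$. Their densities are $\nu$-a.e. continuous by Lemma 4.2(i), so $c(\mu_\pm)$ is defined by (4.3).

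**Theorem 7.3.** Fix $k\ge1$. Then
$$\Phi(\pi_H^*)=\Big[H\lambda_--(c(\mu_-)+o(1))\log^2H,\ \ H\lambda_+-(c(\mu_+)+o(1))\log^2H\Big].\tag{7.1}$$
The same expansion holds for any policies $\pi_H$ that do at least as well as $\pi_H^*$ at one end of the interval. In particular, it holds for every family of Pareto optimal policies.

*Proof.* We first show that
$$e_\pm(Hg-\psi_H)=H\lambda_\pm-(c(\mu_\pm)+o(1))\log^2H.\tag{7.2}$$
Fix the sign. Let $\psi'$ equal $\psi_H$ on $K_\varepsilon\cap\{|g-\lambda_\pm|>\varepsilon\}$ and zero elsewhere. Then $0\le\psi'\le C_\varepsilon\sqrt H$. Put
$$z=\int\psi'\,d\mu_\pm=O(\log^2H),\qquad Y=H(g-\lambda_\pm)-\psi'+z,$$
so that $\int Y\rho_\pm\,dL=0$.

For large $H$, the function $Y$ has the sign of $g-\lambda_\pm$, except possibly where $|g-\lambda_\pm|\le z/H$. On that set $|Y|\le2z$. Its measure tends to zero, because $g$ has no atoms. Therefore, uniformly in $1\le\rho\le k$,
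$$\pm\int Y\rho\,dL=\pm\int Y(\rho-\rho_\pm)\,dL\le o(\log^2H).$$
Hence $e_\pm(Hg-\psi')=H\lambda_\pm-z+o(\log^2H)$. Lemmas 3.1(i) and 4.2 now give (7.2) as $\varepsilon\downarrow0$.

By Lemma 2.1(iv), $\phi(\pi|Q)$ differs from $Hg-R(\pi|Q)$ by at most $\tau$, which is integrable. Thus (7.1) follows from (7.2), Theorem 5.1 and Lemma 3.1(i).

Now let $\pi_H$ do at least as well as $\pi_H^*$ at one end, and write $R=R(\pi_H|\cdot)$. At that end, Lemma 3.1(i) gives
$$e_\pm(\phi(\pi_H|\cdot))\le H\lambda_\pm+O(1)-k^{-1}R(\pi_H|L).$$
So $R(\pi_H|L)=O(\log^2H)$. Lemma 5.1 then yields $\int(\psi_H-R)^+dL=o(\log^2H)$. Using Lemma 3.1(i) again,
$$e_\pm(\phi(\pi_H|\cdot))\le e_\pm(Hg-\psi_H)-k^{-1}\int(R-\psi_H)^+dL+o(\log^2H).$$
Comparison with (7.1) and (7.2) forces $\int(R-\psi_H)^+dL=o(\log^2H)$. Hence $\int|R-\psi_H|\,dL=o(\log^2H)$, and both ends of $\Phi(\pi_H)$ have the expansion (7.1). ∎

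## References

[S] The source paper, on interval estimated and interval Bayesian estimated MDPs (in Japanese).

[1] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59 (2013), 7711–7717.

[2] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* 22 (1997), 222–255.

[3] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Ann. Statist.* 9 (1981), 235–244.

[4] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44 (2019), 377–399.

[5] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246 (2026).

[6] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35 (1997), 715–743.

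[7] M. Gheshlaghi Azar, A. Lazaric and E. Brunskill. Regret bounds for reinforcement learning with policy advice. *Proc. ECML PKDD* (2013).

[8] T. Jin, P. Xu, X. Xiao and Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. *Proc. COLT* (2021).

[9] M. Kurano, J. Song, M. Hosaka and Y. Huang. Controlled Markov set-chains with discounting. *J. Appl. Probab.* 35 (1998), 293–302.

[10] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15 (1987), 1091–1114.

[11] J. J. Martin. *Bayesian Decision Problems and Markov Chains.* Wiley, 1967.

[12] Y. Ouyang, M. Gagrani, A. Nayyar and R. Jain. Learning unknown Markov decision processes: a Thompson sampling approach. *Proc. NeurIPS* (2017).

[13] M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
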